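# Edge swaps meet exponential time: Tight lower bounds for local search on MST's with degree bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The primal-dual algorithm of Könemann and Ravi for degree-bounded minimum-cost spanning trees, like the local search of Fürer and Raghavachari, swaps edges only at nodes whose (normalized) degree is within $O(\log n)$ of the maximum. We show that without this restriction the search can take $2^{\Theta(\sqrt n)}$ swaps, and no more when the number of distinct degree bounds is constant.

For the classical search on unweighted graphs, the lower bound holds for a run that always improves a node of the highest possible degree, with ties broken adversarially. With edge costs it holds for *every* pivot rule in two settings. The first has degree bounds 2 and 3 and a non-integral normalization constant. The second has uniform bounds and accepts any cost-preserving swap that lowers the usual exponential potential.

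We also show that the Könemann–Ravi algorithm with parameter $b>1$ has executions with $n^{\Omega(1/\log b)}$ iterations. Its stated $O(n^4)$ bound therefore fails for $b$ close to 1.

**Keywords:** local search, lower bounds, pivot rules, spanning trees, degree-bounded spanning trees

## 1. INTRODUCTION

### 1.1 Formulation

An instance consists of an $n$-node graph $G=(V,E)$, costs $c_e\ge0$ and integer bounds $B_v\ge2$. It is *feasible* if some spanning tree obeys all bounds, and $\mathtt{opt}$ is the least cost of such a tree. Fix a constant $\kappa>2$. As in [9], the *normalized degree* and the *potential* are

$$\mathtt{ndeg}_T(v)=\max\{0,\deg_T(v)-\kappa B_v-1\},\qquad \Phi(T)=\sum_{v\in V}3^{\mathtt{ndeg}_T(v)}.$$

A *swap* replaces a minimum-cost spanning tree (MST) $T$ by another MST $T-e+f$. It is an *improvement relieving* $w$ if $w$ is an end of $e$ and

$$\mathtt{ndeg}_T(w)>\mathtt{ndeg}_T(u)+1\quad\text{for both ends }u\text{ of }f.\tag{1}$$

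It is a *descent step* if it lowers $\Phi$.

In an *unweighted* graph all spanning trees are allowed, and we read (1) with $\deg$ in place of $\mathtt{ndeg}$. This is the move of Fürer and Raghavachari [4]. A tree without improvements is *locally optimal*. A sequence of improvements is *highest-first* if each step relieves a node of largest degree among those that can be relieved.

We ask how many swaps these searches can take.

### 1.2 Previous work and new results

Locally optimal trees have degree $O(\Delta^*+\log n)$, where $\Delta^*$ is the optimum [4]. Fischer [3] extended this to MST's. To obtain polynomial running time, one relieves only nodes in a window of logarithmic width below the maximum degree; see [14, Section 2.6]. Whether the unrestricted search is polynomial is recorded as unclear in, for example, [13].

Könemann and Ravi combined the window with Lagrangean multipliers. Their analysis gives the following.

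**THEOREM 1 (SEE [9]).** *Let $b,\omega>1$ and $\kappa=b\cdot\max\{\omega,\omega/(\omega-1)\}$. On a feasible instance, Algorithm 1 of [9] returns a tree of cost at most $\omega\cdot\mathtt{opt}$ in which each node $v$ has degree at most $\kappa B_v+2\log_b n+1$.*

The approximation question has since been settled. After Goemans [5] reached cost $\mathtt{opt}$ with additive violation 2, Singh and Lau [12] reached violation 1. Recent work gives faster unweighted algorithms, along with examples of bad degree or large polynomial running time for particular augmentation methods [1, 2]. We know of no earlier superpolynomial lower bound for any of the swap searches above.

Our first result answers the question about the unrestricted search.

**THEOREM 2.** *In an unweighted $n$-node graph, every sequence of improvements has length $2^{O(\sqrt n)}$. For every large $n$ there are an unweighted graph and a starting tree from which some highest-first sequence needs $2^{\Omega(\sqrt n)}$ improvements to reach a locally optimal tree.*

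With costs, we can make all choices equally bad.

**THEOREM 3.** *Fix $\kappa>2$. For each of the following statements and every large $n$, there are a feasible $n$-node instance and an MST $T_0$ satisfying it.*

1. *(If $\kappa$ is not an integer.) All $B_v$ lie in $\{2,3\}$, and every maximal sequence of improvements from $T_0$ has length $2^{\Omega(\sqrt n)}$.*
2. *All $B_v$ equal 2, and every maximal sequence of descent steps from $T_0$ has length $2^{\Omega(\sqrt n)}$.*

*On any instance with a constant number of distinct bounds, both kinds of sequences have length $2^{O(\sqrt n)}$.*

The cost of a wide window is visible in Algorithm 1 of [9] itself, where lowering $b$ improves $\kappa$ and widens the window.

**THEOREM 4.** *Fix $b,\omega>1$. For every large $n$ there is a feasible instance with all $B_v=2$ on which some execution of that algorithm has $\Omega(n^{1/(3\log_2b)})$ iterations.*

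For $b<2^{1/12}$ this contradicts the $O(n^4)$ bound in Claim 2 of [9]. The proof there uses $3^{-2\log_bn}=\Omega(n^{-2})$, which requires $b\ge3$. For uniform bounds the same proof gives $O(n^{2+2\log_b3})$, so the true exponent is $\Theta(1/\log b)$ as $b\to1$.

These theorems count swaps. They do not say that good trees are hard to find by other means. We also leave open whether some pivot rule makes the classical unweighted search polynomial.

Our counter is a chain of gadgets, each of which runs the next one twice and waits for it in between. This plan is known from the Max-Cut constructions of Monien and Tscheuschner [11] and Michel and Scott [10]; see also [7, 8]. Those constructions choose exponentially large weights freely. Here a move is decided by comparing node degrees, each swap changes a degree by at most one, and the edges present must always form a tree.

Section 2 proves the upper bounds, sets up the gadgets and proves Theorem 4. Section 3 builds the counter around a component called a driver. Section 4 gives two drivers, which yield Theorems 3 and 2.

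## 2. SWAPS AND SWITCH NETWORKS

### 2.1 The upper bound

**LEMMA 1.** *In an unweighted graph, or with a constant number of distinct bounds, any sequence of improvements and any sequence of descent steps has length $2^{O(\sqrt n)}$.*

PROOF. Sort the (normalized) degrees in decreasing order. An improvement lowers the value at $w$, and by (1) any value that it raises stays below the old value at $w$. So the sorted vector decreases lexicographically. A descent step lowers $\Phi$, which is a function of this vector. In neither case can a vector repeat.

The degrees of the nodes with a given bound form a partition of an integer below $2n$. There are $2^{O(\sqrt n)}$ such partitions [6]. □

### 2.2 Switch networks

A *switch network* consists of:

- a path, called the *spine*;
- *anchors*, each joined to its own spine node;
- disjoint small trees, called *parts*.

Each part has a list of *options*, which are edges from the part to the spine, to an anchor, or to an earlier part in some fixed order. An option has an *idle* end if it leads to a spine node used for no other purpose. All edges other than options are *fixed*.

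The fixed edges together with one option per part form a spanning tree, called a *state*. Changing the option of one part is a *flip*.

Some nodes are designated as *working* nodes, and every option has a working end. A working node $x$ receives pendant leaves until its number of fixed edges equals a prescribed *base*. Bases are at least $\kappa B_x+1$, or at least 5 in the unweighted case. All other nodes are *auxiliary*. They have degree at most 4 in every state, hence normalized degree 0. Unless we say otherwise, $B_x=2$ and all anchors and nodes of parts are working nodes.

The *height* of a working node is $\deg(x)-\kappa(B_x-2)$, and that of an auxiliary node is $-\infty$. When we consider a flip, the *bare heights* are the heights after deleting the current option of that part.

**LEMMA 2.** *Consider a flip from $e$ to $f$, where $e$ and $f$ have equal cost and no common working end.*

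1. *It is an improvement if and only if the larger bare height on $e$ exceeds the larger bare height on $f$.*
2. *If all bounds are 2, it is a descent step if and only if the pair (larger, smaller) of bare heights on $e$ lexicographically exceeds that on $f$.*

PROOF. On working nodes, height and normalized degree differ by a constant, so the first statement is (1). For the second, adding an edge at a node of bare height $h$ raises $\Phi$ by a fixed multiple of $3^h$. Finite heights are integers, and $2\cdot3^{h-1}<3^h$. □

We can always increase the number of nodes by lengthening the spine.

### 2.3 Proof of Theorem 4

We first recall the algorithm. Let $\Delta$ be the largest normalized degree and $S_d=\{v:\mathtt{ndeg}(v)\ge d\}$. The algorithm starts from an MST. While $\Delta>2\log_bn$, it picks $d=\Delta-j$, for an integer $0\le j\le2\log_bn$, such that

$$\sum_{v\in S_{d-1}}B_v\le b\sum_{v\in S_d}B_v.\tag{2}$$

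It then raises certain costs by the least $\epsilon$ that lets a tree edge touching $S_d$ be exchanged, at equal cost, for an edge avoiding $S_{d-1}$. It performs such an exchange. The value $\epsilon=0$ is allowed [9, Section 3.1]. Hence an improvement relieving $w$ is a legal iteration, and leaves costs unchanged, whenever $d=\mathtt{ndeg}(w)$ is a legal choice.

**The network.** Let $K=\lfloor(\log_bn)/3\rfloor$ and $t=\lceil2\log_bn+2\kappa+1\rceil$. Take anchors $u_0,\dots,u_K$. The base of $u_k$ is $t+6k$, with 4 added for $k=K$.

For $1\le k\le K$ and $1\le j\le4$, *rotor* $(k,j)$ is a star with auxiliary center $y$ and nodes $a_1,a_2,a_3$. The base of $a_r$ is $t+6k+j+3-r$. The options are:

- option 0: $yu_k$;
- option 1: $a_1u_{k-1}$;
- option 2: from $a_2$ to an idle end;
- option 3: $a_3u_{k-1}$.

All rotors start at option 0. Define two procedures, both empty for $k=0$, in which "move" refers to the four rotors $(k,j)$.

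- Down$(k)$: move to option 1 in the order $j=4,3,2,1$; Down$(k-1)$; move to option 2; Up$(k-1)$; move to option 3; Down$(k-1)$.
- Up$(k)$: move to option 0 in the order $j=1,2,3,4$; Up$(k-1)$.

By induction, Down$(k)$ takes all rotors with first index at most $k$ from option 0 to option 3, and Up$(k)$ takes them back.

**Every flip of Down$(K)$ is an improvement.** Down$(k)$ is called when $u_k$ carries four rotors from above, or their replacement in the base if $k=K$. So when rotor $j$ leaves $u_k$, the bare height of $u_k$ is $t+6k+j+3$. The bare heights of $a_1,a_2,a_3$ are each one lower than the previous value. That of $u_{k-1}$ is at most $t+6(k-1)+7\le t+6k+j$.

Up$(k)$ is called when $u_k$ carries no rotor from above. So rotor $j$ returns from bare height $t+6k+j$ to bare height $t+6k+j-1$.

By Lemma 2, Down$(K)$ consists of improvements. There are at least $2^K$ of them. They relieve nodes of degree between $t+8$ and $t+6K+8$, and no degree ever exceeds the latter value.

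**Every flip is a legal iteration.** So far there are $13K+1$ working nodes. Add $\lceil(13K+1)/(b-1)\rceil$ anchors of base $t+6K+8$. The network has $O(\log^2n)$ nodes, and we pad it to $n$. Give its edges cost 1 and join all other pairs at cost 2. The instance is feasible, and every state is an MST.

Throughout, $\Delta$ is constant and exceeds $2\log_bn$. For a relieved node $w$, the value $d=\mathtt{ndeg}(w)$ exceeds 1 and is within $6K\le2\log_bn$ of $\Delta$. The new anchors lie in $S_d$, so

$$|S_{d-1}|\le|S_d|+13K+1\le b|S_d|.$$

This is (2). Thus some execution has at least $2^K\ge\frac12n^{1/(3\log_2b)}$ iterations. □

## 3. A COUNTER THAT WAITS

The rotors are slow only because we let the lower ones move first. For Theorems 2 and 3, high nodes must be forced to wait for low ones. We achieve this with tapes, which carry a signal upward one degree at a time.

We treat both kinds of search together. A flip is *enabled* if it is a move of the kind under consideration. Put $\mu=2$ for improvements and $\mu=1$ for descent steps. For a bit $s$, write $\bar s=1-s$.

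### 3.1 The construction

There are stages $k=1,\dots,K$. Let $L=600$, $t_k=t_0+596k$ and $\tau_k=t_k+L$, where $t_0$ is a sufficiently large integer constant. Each working node will have a *level*, and the two nodes of a two-node part share their level.

Stage $k$ has two anchors of base and level $t_k$, called *feet*. Tapes $A_k^0,A_k^1$ stand on one foot, and tapes $C_k^0,C_k^1$ on the other. We call $A_k^s$ and $C_k^s$ the *$s$-tapes*.

A tape consists of *cells* $1,\dots,L$. Cell $i$ is a part of level $\lambda=t_k+i$. It has a node $p_i$ of base $\lambda$, adjacent to a node $r_i$ of base $\lambda-1$. With $p_0$ denoting the foot, its options are

$$\textit{off}:\ p_ix_i,\qquad\qquad\textit{on}:\ r_ip_{i-1}.$$

A tape is *full* if all its cells are on, and *empty* if all are off.

Each stage also contains a group of parts and anchors called its *driver*, which comes with a number $N\le302$. The *outlets* $x_i$ are as follows.

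- **(O1)** The outlet of cell $L$ of $C_k^1$ is the $A$-foot of stage $k+1$. That of cell $L$ of $C_k^0$ is the $C$-foot of stage $k+1$.
- **(O2)** The outlet of cell $L$ of $A_k^s$ is the node $r_1$ of $C_k^s$.
- **(O3)** Cells $L-N,\dots,L-1$ of $A_k^0$ and $A_k^1$ are *feeders*. Their outlets lie in driver $k-1$.

All other outlets are idle, as are those that would lie in a nonexistent stage.

Exactly $\mu$ options of other parts end at each node $r_i$. We call them its *slots*. The number of them in the current tree is the *load* of the cell.

Apart from (O2), the $s$-tapes of a stage have $2\mu L-1$ slots. These belong to $2\mu L-1$ parts of the driver, its *outputs*. Each output has two options, a slot of a 0-tape and a slot of a 1-tape. It *shows $s$* when it uses the slot of the $\bar s$-tape.

The levels in driver $k$ will lie in $[\tau_k+4,\tau_k+290]$, while its feeders have level at least $\tau_k+294$. A state is *regular* if the cells that are on form an initial segment of each tape, and each foot carries at most one nonempty tape. The following property holds for the tapes in regular states and will hold for both drivers.

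- **(L)** A node of level $\lambda$ has height at most $\lambda+2$. Except for the edges $r_ip_{i-1}$, each option of a two-node part of level $\lambda$ leads to an idle end or to level at most $\lambda-4$.

Each stage has a constant number of working nodes, and all bases are $O(K)$. The network therefore has $O(K^2)$ nodes.

### 3.2 Analysis: The moves of a tape

**LEMMA 3.** *In a regular state, the enabled flips of cells are exactly the following.*

- **(R1)** *The first off cell of a tape turns on if its load is 0 and, in case it is cell 1, no current option ends at the foot.*
- **(R2)** *The last on cell of a tape turns off if its load is $\mu$.*
- **(R3)** *For descent steps only: cell 1 turns off if it is the only on cell of its tape and the edge (O1) at its foot is present.*

*In particular, regularity is preserved.*

PROOF. Consider cell $i$, of level $\lambda$ and load $\ell$. Let $\delta=1$ if cell $i+1$ is on and $\delta=0$ otherwise. Let $m$ count the current options of other parts at $p_{i-1}$. The bare heights are

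$$p_i:\ \lambda+\delta,\qquad x_i:\ \le\lambda-2,\qquad r_i:\ \lambda-1+\ell,\qquad p_{i-1}:\ \lambda-1+m.$$

The smaller height on the off option is below both heights on the on option. By Lemma 2, turning on is enabled exactly when $\max\{\ell,m\}\le\delta$. Turning off is enabled exactly when $\max\{\ell,m\}\ge\mu+\delta$.

For an off cell $\delta=0$, which gives (R1). For an on cell, $\ell\le\mu$ and $m\le1$. Moreover $m=1$ exactly when $i=1$ and the edge (O1) is present. This gives (R2) and (R3). □

### 3.3 Analysis: Each stage doubles the work

The *input* of driver $k$ is 1 if all $2N$ feeders of stage $k+1$ are off. It is 0 if the $N$ feeders of one tape are on. Otherwise it is *in transit*. Driver $K$ has no feeders. We add their missing edges to its bases, so that its input is permanently 1.

A driver has two *rest configurations*, and in configuration $s$ all outputs show $s$. Some of its enabled flips are declared *permitted*. All enabled flips of cells are permitted. A *run* is a sequence of permitted flips that stops only when none is left. It is finite by Lemma 1.

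We consider runs with the following two properties. Suppose a driver is in configuration $\bar s$, and its input passes to $s$ and stays there.

- **(D1)** The driver has no permitted flip until the input is $s$. From then on it has one exactly as long as it is not in configuration $s$. Each output flips at most once.
- **(D2)** If a cell of the same stage flips while all outputs show $s$, then the driver is in configuration $s$.

Stages $1,\dots,k$ are in *position $s$* if driver $k$ is in configuration $s$, the $s$-tapes of stage $k$ are full, its other tapes are empty, and stages $1,\dots,k-1$ are in position 0. In this position, full tapes have all loads 0 and empty tapes have all loads $\mu$. By Lemma 3 and (D1), nothing moves in these stages until the input of driver $k$ becomes $\bar s$.

**LEMMA 4.** *Suppose that stages $1,\dots,k$ are in position $\bar s$, that the input of driver $k$ is $s$, and that this input does not change until $C_k^s$ is full. Then $C_k^s$ becomes full. When it first does, these stages are in position $s$ and have made at least $2^k$ flips.*

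We call such a period a *round* of stage $k$.

PROOF. We use induction on $k$ and omit the subscript $k$ on tapes.

*Monotonicity.* By (D1), the driver only removes load from the $s$-tapes and only adds load to the $\bar s$-tapes. Cells $i\ge2$ get all their load from the driver. By Lemma 3, such cells only turn on in the $s$-tapes and only turn off in the $\bar s$-tapes. The edges (O2) therefore change loads in the same directions as the driver does.

*Order of events.* Let $k>1$. By (O1), $A^s$ stays empty until $C_{k-1}^1$ is full. For that to happen, the feeders of $A^{\bar s}$ must first turn off. This sets the input of driver $k-1$ to 1 and starts a first round of stage $k-1$.

By induction, this round ends with the lower stages in position 1. They stay there until the feeders of $A^s$ are on. Meanwhile the edge (O1) at the $A$-foot is absent, so (R3) never applies to $A^s$.

By (O2), $C^s$ stays empty until $A^s$ is full. By then the input of driver $k-1$ has returned to 0, where it stays, and a second round has started. The tape $C_{k-1}^0$ was empty at the start of this second round. So by (O1), $C^s$ stays empty until the round ends. Afterwards the lower stages remain in position 0.

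*The run does not stop early.* Suppose it stops before $C^s$ is full. By (D1) the driver is then in configuration $s$. By (R2), $A^{\bar s}$ is empty, and hence so is $C^{\bar s}$. So the first lower round has started, and by induction it has ended. Now (R1) shows that $A^s$ is full. So the second lower round has also started and ended. Then (R1) shows that $C^s$ is full, a contradiction.

*The final position.* When $C^s$ becomes full, $A^s$ is full, and the $\bar s$-tapes are empty by regularity. Each cell of the $s$-tapes had load 0 when it turned on, and these loads never rise. So all outputs show $s$ at the last flip, and (D2) puts the driver in configuration $s$. The two lower rounds contain at least $2\cdot2^{k-1}$ flips.

For $k=1$ the same argument applies without the lower rounds, and at least $2L\ge2$ flips occur. □

Start with all $K$ stages in position 0. By Lemma 4, every run satisfying (D1) and (D2) has at least $2^K$ flips. For a given large $n$ we may take $K=\Omega(\sqrt n)$. It remains to supply drivers.

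## 4. TWO DRIVERS

A driver must turn a few feeder flips into many output flips. Both of our drivers use *relays*, which are parts with two adjacent nodes and one option at each node. We write $\tau$ for $\tau_k$.

### 4.1 Proof of Theorem 3

Let $N=1$. Take a binary tree with $2\mu L-1\le2399$ leaves and depth at most 12, in which every inner vertex has two children. Place a relay with nodes $g,g'$ at each vertex. The root has level $\tau+100$. The children of a relay of level $\lambda$ have levels $\lambda-4$ and $\lambda-8$.

The two options of an inner relay lead to the $g$-nodes of its two children. The leaves are the outputs. Both feeders have the $g$-node of the root as their outlet.

In a relay of level $\lambda$, the node $g$ has base $\lambda$, or $\lambda-1$ at the root. Its bare height is therefore $\lambda+\sigma$ with $\sigma\in\{0,1\}$. At the root, $\sigma$ is the input. Elsewhere, $\sigma$ indicates whether the parent's current option ends at $g$.

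Call a relay *settled* if it uses the option at $g$ and $\sigma=0$, or the option at $g'$ and $\sigma=1$. Configuration $s$ is the one in which all relays are settled for input $s$. Every relay uses different options in the two configurations.

To each leaf we assign one slot of a 0-tape and one slot of a 1-tape, oriented so that it shows $s$ in configuration $s$. To pair the slots, sort both lists by level and shift one of them cyclically by $\mu L$ places. At most $2\mu$ slots in a list share a level, so paired slots differ in level by at least 4.

**CLAIM 1.** *In either part of Theorem 3, the nodes $g'$ can be specified so that a relay has an enabled flip exactly when it is not settled.*

PROOF. By (L), the larger bare heights on the two options are those of $g$ and $g'$.

For part 1, give $g'$ bound 3 and base $\lambda+\lceil\kappa\rceil$. Its bare height is then strictly between $\lambda$ and $\lambda+1$, and Lemma 2 gives the claim.

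For part 2, the far ends of the two options differ in level by at least 4. Each has height between its level minus 1 and its level plus 2. So the same far end is always the lower one.

If the lower far end belongs to the option at $g$, give $g'$ base $\lambda$. The tie at $\sigma=0$ then favors $g$, and $\sigma=1$ favors $g'$. Otherwise give $g'$ base $\lambda+1$. Then $\sigma=0$ favors $g$, and the tie at $\sigma=1$ favors $g'$. □

Permit all enabled flips. After the input changes, the root can flip once, and every other relay can flip once after its parent has. This gives (D1). If all leaves have flipped, so have all relays, which gives (D2). Both properties hold for every order of flips.

Give fixed edges cost 0, and give both options of a part of level $\lambda$ cost $\lambda$. Join all remaining pairs of nodes at a cost above every level. The graph is complete, so the instance is feasible.

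When Kruskal's algorithm reaches cost $\lambda$, all parts of lower level are already joined to the spine. It must then take exactly one option from each part of level $\lambda$. Hence the MST's are exactly the states, and the swaps are exactly the flips.

Every maximal sequence is therefore a run, and Lemma 4 gives the lower bounds. Lemma 1 gives the upper bounds. □

### 4.2 A driver for unweighted graphs

With integer heights and rule (1), a relay needs a swing of two units to flip back and forth, so the preceding driver fails. We use instead movable leaves that descend through many relays and flip each one in passing.

Let $\mu=2$, $q=50$, $\beta=\tau+53$, $\gamma=\beta+3q+4$ and $N=2(3q+1)=302$. The driver has the following components, where $s\in\{0,1\}$ and $1\le i,j\le q$.

- Anchors $D^s$, of base $\beta+1-q$ and level $\beta+3q$.
- Anchors $z_j^s$, of base $\beta+1$ and level $\beta$.
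- $3q+1$ *upper relays* of level $\gamma$. Each has nodes $g^0,g^1$ of bases $\gamma-3$ and $\gamma$, and options $g^sD^s$. Its node $g^0$ is the outlet of two feeders from each tape. So $g^0$ has bare height $\gamma-1$ at input 0 and $\gamma+1$ at input 1.
- *Grid relays* $(i,j)$, with nodes $a_{ij}^0,a_{ij}^1$ of base and level $\beta+2i$. Of these 2500 relays, 2399 are the outputs, and an output shows $s$ when it uses its option at $a_{ij}^s$. The others have idle ends.
- *Shuttles* $y_j^s$. Each is a single auxiliary node, with options to $D^s$, to $z_j^s$ and to $a_{1j}^{\bar s},\dots,a_{qj}^{\bar s}$. Its current neighbor is its *host*.

In configuration $s$, every relay uses the option at its node with superscript $s$. Each $y_j^s$ is at $z_j^s$, and each $y_j^{\bar s}$ is at $D^{\bar s}$.

The following script leads from configuration $\bar s$ to configuration $s$ when the input is $s$. Steps 3a and 3b are performed for $i=q,q-1,\dots,1$ in turn. Degrees are measured just before each flip.

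| Step | Flips | Degree of relieved node | Larger degree on inserted edge |
|---|---|---|---|
| 1 | all upper relays | $\gamma+1+s$ | $\gamma-1+s$ |
| 2 | each $y_j^s$ from $D^s$ to $a_{qj}^{\bar s}$ | $\beta+3q+2,\dots,\beta+2q+3$ | $\beta+2q+1$ |
| 3a | all grid relays in row $i$ | $\beta+2i+2$ | $\beta+2i$ |
| 3b | each $y_j^s$ to $a_{i-1,j}^{\bar s}$, or to $z_j^s$ if $i=1$ | $\beta+2i+1$ | $\beta+2i-1$ |
| 4 | each $y_j^{\bar s}$ from $z_j^{\bar s}$ to $D^{\bar s}$ | $\beta+2$ | at most $\beta$ |

For step 2, note that $D^s$ starts with $q$ shuttles and $3q+1$ relay edges in addition to its base. The table shows that every flip is an improvement and that (L) holds.

Once the input is $s$, we permit the next flip of the script. We permit no other flips in the driver.

### 4.3 Proof of Theorem 2

Let $G$ be the network itself, without costs. It has improvements that are not flips, since any node on the cycle closed by a non-tree edge may be relieved. We must show that these never take precedence.

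Every non-tree edge of a state is an option. Say that an improvement *belongs* to the part whose option it inserts. Tree paths toward the spine visit parts of decreasing level, and shuttles are leaves. Together with (L), this bounds the degrees on each cycle.

**CLAIM 2.** *In a regular state, if an improvement belonging to a cell relieves $w$, then some enabled flip of a cell also relieves $w$.*

PROOF. Let the cell be cell $i$, of level $\lambda$. The inserted edge has an end of degree at least $\lambda-1$, so $\deg(w)\ge\lambda+1$. By (L), $w$ is one of $p_i,r_i,p_{i-1},r_{i-1}$. It is not an end of the inserted edge.

If the cell is on, the inserted edge contains $p_i$, so $\deg(w)\ge\lambda+2$ and $w=r_i$. The flip of the cell relieves $w$.

If the cell is off and $w=p_i$, its flip again relieves $w$. Otherwise $w=r_{i-1}$, and its degree is three more than its base. Then cell $i-1$ is on and has load 2. By (R2), its flip is enabled, and it relieves $w$. □

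**CLAIM 3.** *In configuration $s$ with input $s$, no improvement belongs to the driver. During the script, no improvement belonging to the driver relieves a node of higher degree than the next scripted flip does.*

PROOF. By (L), an improvement belonging to a relay can relieve only a node of that relay, and only if its degree exceeds that of its mate by at least two. For upper relays this happens only to those still waiting in step 1. For grid relays it happens only at a host.

Now consider an option of a shuttle with host $x$, leading to $x'$. We have $\deg(x')\ge\tau+4$. Apart from $x$, $x'$ and their relay mates, all nodes on the cycle have degree at most $\tau+2$. The mate of $x$ has degree at most $\deg(x)$. The mate of $x'$ can be relieved only if it is itself a host.

So an improvement belonging to a grid relay or a shuttle relieves a node whose degree is at most that of some host. Hosts have degree at most $\gamma-2$, which settles step 1. In steps 2–4, each scripted flip relieves a host of largest degree.

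In a rest configuration with matching input, the two nodes of each relay differ in degree by at most one. Hosts have degree at most $\beta+2$, and every shuttle option leads to a node of degree at least $\beta+1$. So no improvement belongs to the driver. □

Start with all stages in position 0, and always make a permitted flip that relieves a node of largest degree. Property (D1) holds by the definition of the permitted flips. Scripted flips in stage $k$ relieve nodes of degree at least $\beta+2>\tau+2$. So in each round the script ends before any cell of that stage flips, which gives (D2). By Lemma 4 the run has $2^{\Omega(\sqrt n)}$ flips.

We check that the run is highest-first in $G$. Claim 2 covers the improvements belonging to cells. By the proof of Lemma 4, driver $k$ is always in one of three situations:

1. at rest with matching input;
2. executing its script;
3. at rest with its input in transit.

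Claim 3 covers the first two. In the third, a feeder has flipped in the current round of stage $k+1$, so driver $k+1$ has finished its script. By (R1) or (R2), the next feeder has an enabled flip. This flip relieves a node of degree above $\tau+294$. An improvement belonging to driver $k$ relieves a node of degree at most $\gamma+2=\tau+209$.

Hence the run is highest-first. By Claims 2 and 3, its last tree is locally optimal. Lemma 1 supplies the upper bound. □

### 4.4 Analysis: The width of the window

**COROLLARY 1.** *Restrict the unweighted search to nodes whose degree is within $W=W(n)$ of the current maximum. Its worst-case number of improvements is polynomial in $n$ if and only if $W=O(\log n)$. The same holds for highest-first sequences.*

PROOF. The usual argument [4, 14] shows that each such improvement lowers $\sum_v3^{\deg(v)}$ by a fraction $\Omega(3^{-W}/n)$. Hence there are $O(n^23^W)$ improvements.

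In the network of Section 4.3, all working nodes have degrees within $O(K)$ of one another. For $W$ above a constant, we may therefore take $K=\Omega(\min\{W,\sqrt n\})$ and keep the whole run inside the window. This gives $2^{\Omega(\min\{W,\sqrt n\})}$ improvements. □
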